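\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[Lanes within lanes]{Lanes within lanes: the error of the mean-field description for close-packed crossing streams of discs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an optimal visiting problem for a crowd, agents with different remaining targets cross the same place with different velocities, while congestion in the mean-field model depends only on their total density. We measure how well planar hard discs of diameter $\eps$ can follow such a flow at close-packing density. The error is the mean detour of the discs plus a Wasserstein distance between the densities. For $k$ streams with equal densities and generic constant velocities, the least error lies between constant multiples of $\eps^{1/(1+\lceil\log_5k\rceil)}$ and $\eps^{1/(1+\lceil\log_2k\rceil)}$. Its exact order is $\eps^{1/2}$ for two streams, and $\eps^{1/3}$ for three or four streams with no three velocities collinear. The lower bound extends to Lipschitz velocity fields and rests on a cubic compensated compactness inequality whose constant is bounded independently of $k$. The upper bound uses nested lanes and puts no bound on the speeds. As a consequence, there are visiting games with $N$ targets in which congestion costs nothing in the mean-field model, but costs $n$ discs at least a constant times $n^{-C/N}$ on average, whatever their strategies.
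\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a crowd whose members head for different targets and have to pass through one another. Bagagiolo, Festa and Marzufero \cite{BFM} describe such a crowd by giving each agent a label $p\in\{0,1\}^N$, which records the targets it has already visited or discarded. Each label has its own density $\mu_p$ and its own optimal velocity field $v_p$, and away from the switching regions
$$
\partial_t\mu_p+\operatorname{div}(\mu_pv_p)=0.
$$
In the mean-field game that they propose and simulate, congestion depends only on $\sum_p\mu_p$. Up to $2^N-1$ streams may therefore cross at one point, at no greater cost than a single stream with the same total density. We ask how accurate this is for a finite crowd.

We study the question for hard congestion in the plane. The agents are discs of diameter $\eps$ and mass $\eps^2$ which may not overlap. The corresponding macroscopic constraint is
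$$
\sum_p\mu_p\le\rho_*:=2/\sqrt3,
$$
where $\rho_*$ is the density of the hexagonal packing. In a region where equality holds, we look for the least error with which the discs can reproduce the densities and the velocities of the streams.

A simple example shows what is at stake. Take two streams with constant velocities $v_1,v_2$. They can slide past each other in lanes parallel to $v_1-v_2$. Lanes of width $\ell$ misplace the two densities by a distance of order $\ell$, and waste a fraction of order $\eps/\ell$ of the area along their borders. The best choice gives an error $\eps^{1/2}$. For three non-collinear velocities no direction of the lanes suits every pair. One can first separate two of the streams, and then separate each of them from the third by much thinner lanes. This needs two scales and suggests an error $\eps^{1/3}$. With $m$ scales one expects $\eps^{1/(m+1)}$.

Our main result is that $k$ generic streams of equal density need a number of scales proportional to $\log k$. The lower bound (Theorem \ref{lower}) holds for all collision-free motions, whether or not they are made of lanes. The upper bound (Theorem \ref{upper}) arranges the streams as in a knockout tournament. The two exponents coincide for $k\le4$, and they differ by a factor less than $9/4$ for every $k$. For the visiting problem, with the running and switching costs of the single-player test in \cite{BFM}, it follows that no convergence rate better than $n^{-C/N}$ can hold for all games with $N$ targets and $n$ agents (Theorem \ref{game}).

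The difficult point is to show that passing from one scale to the next divides the effective number of streams by at most an absolute constant. We measure this number through the sum of the cubes of the local densities. The oscillations at a given scale are sums of plane waves, each of which exchanges two streams, so that the cube of each wave cancels in that sum. What remains comes from resonant triples of waves. Such triples exist for all choices of four or more velocities in general position, but we show that generically their total contribution is bounded independently of $k$.

Mean-field games with a density constraint are studied in \cite{CMS}, and a visiting game on a network in \cite{BM}. Microscopic and macroscopic models of hard congestion are compared in \cite{MRSV}. Sarrazin \cite{Sa} approximates variational mean-field games by finitely many trajectories, with a regularized congestion term in place of exclusion. Shnirelman \cite{Sh} approximates interpenetrating incompressible flows by ordinary ones in dimension at least three. Lanes and stripes formed by two groups of pedestrians are well known, see for instance \cite{BHRW,CHA}. The closest quantitative result known to us is due to Demaine, Fekete, Keldenich, Meijer and Scheffer \cite{DFKMS}, who show that rearranging $n$ densely packed discs may take longer than the distances require by a factor of order $n^{1/4}$. Our two-stream bound, and our use of Voronoi cells, are in the same spirit. We know of no published bound for discs which shows how the exponent depends on the number of streams.

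Several tools come from elsewhere. The link between scaling exponents and the depth of a laminate is familiar in models of microstructure \cite{KM,RT}. The reduction of a triple product to resonances is the trilinear compensated compactness of Joly, M\'etivier and Rauch \cite{JMR}. We need only its constant-coefficient case, which we prove. Three resonant waves and a cubic form also underlie \v Sver\'ak's example \cite{Sv}, and our count of resonances resembles the classical argument for $\Lambda(4)$ sets \cite{Ru}.

Section \ref{s2} sets up the problem and states the two bounds. Section \ref{s3} contains the cubic inequality. The lower and upper bounds are proved in Sections \ref{s4} and \ref{s5}, and Section \ref{s6} returns to the visiting game.

\section{The crossing problem}\label{s2}

\subsection{Streams, discs and the error}
Let $I$ be a bounded open interval, let $\Omega\subset\R^2$ be bounded and open, both non-empty, and set $U=I\times\Omega$. We write $z=(t,x)$. A \emph{saturated crossing} of $k\ge2$ streams consists of Lipschitz fields $v_a:U\to\R^2$ and continuous functions $\rho_a:U\to[0,1]$, for $a=1,\dots,k$, with $\sum_a\rho_a=1$. Stream $a$ has velocity $v_a$ and density $\rho_*\rho_a$. The crossing is \emph{uniform} if the $v_a$ are distinct constants and $\rho_a=1/k$.

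An \emph{$\eps$-crowd} is a finite family of absolutely continuous paths $y_i:I\to\R^2$, each assigned to a stream $a(i)$, such that $|y_i(t)-y_j(t)|\ge\eps$ for all $t$ and $i\ne j$. Its empirical densities are $\mu_a(t)=\eps^2\sum_{a(i)=a}\delta_{y_i(t)}$. As in \cite{BFM}, we compare measures by the generalized Wasserstein distance
$$
\cW_\Omega(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\phi\in C_c(\Omega),\ |\phi|\le1,\ \operatorname{Lip}(\phi)\le1\Big\}.
$$
The \emph{error} of the crowd is
\begin{multline}\label{error}
\cE=\eps^2\sum_i\int_{\{t\in I:\,y_i(t)\in\Omega\}}|y_i'(t)-v_{a(i)}(t,y_i(t))|\,dt\\
+\sum_a\int_I\cW_\Omega\big(\mu_a(t),\rho_*\rho_a(t,\cdot)\big)\,dt.
\end{multline}
The first term is the mean detour. We denote by $\cE_\eps$ the infimum of $\cE$ over all $\eps$-crowds.

\subsection{Non-resonant velocities}
For $v_1,\dots,v_k\in\R^2$, put $[bc]_a=\det(v_b-v_a,v_c-v_a)$.

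\begin{definition}\label{nonres}
The vectors $v_1,\dots,v_k$ are \emph{non-resonant} if they are distinct, no three are collinear and, when $k\ge5$, the following holds. For all distinct $a,b,b'$, the map
\begin{equation}\label{ratio}
(c,e,e')\longmapsto\frac{[be]_a\,[ce']_a}{[ce]_a\,[b'e']_a}
\end{equation}
is injective on the triples such that $a,b,c,e$ are distinct, $a,b',c,e'$ are distinct, and $e\ne e'$.
\end{definition}

\begin{lemma}\label{generic}
The configurations which fail to be non-resonant lie in the zero sets of finitely many non-zero polynomials, each involving at most nine of the velocities.
\end{lemma}

\begin{proof}
Collinearity of three velocities and equality of the first coordinates of two are polynomial conditions, and we discard them. Fix $a,b,b'$ and write $v_c-v_a=x_c(1,t_c)$ for $c\ne a$. The quotient \eqref{ratio} equals $x_b/x_{b'}$ times
$$
R=\frac{(t_b-t_e)(t_c-t_{e'})}{(t_c-t_e)(t_{b'}-t_{e'})}.
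$$
It suffices to show that different triples give different rational functions. A factor cancels only if $(e,e')=(b',b)$. In that case $R=-(t_c-t_b)/(t_c-t_{b'})$, which determines $c$. Otherwise $R$ is in lowest terms. If both factors of the numerator contain $t_b$, then $e'=b$, the numerator determines $\{c,e\}$, and exchanging $c$ with $e$ changes the sign of $R$. If only one does, the numerator determines $e$ and $\{c,e'\}$. Exchanging $c$ with $e'$ then changes the factors of the denominator if $e\ne b'$, and changes the sign of $R$ if $e=b'$.
\end{proof}

Injectivity of \eqref{ratio} depends only on the slopes $t_c$, which still vary independently when the velocities lie on a circle. Hence almost every choice of directions with a common walking speed is also non-resonant.

\subsection{The main results}
For $u\in[0,+\infty[^k$ we set $\Psi(u)=\sum_au_a^3$. We also put
$$
\beta_2=\beta_3=2,\qquad\beta_4=\frac{7+\sqrt7}{3}<4,\qquad\beta_k=3+\sqrt3<5\quad(k\ge5).
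$$

\begin{theorem}\label{lower}
Consider a saturated crossing and an integer $m\ge1$. Suppose that at some $z_0\in U$ the velocities $v_a(z_0)$ are non-resonant and
\begin{equation}\label{depth}
\beta_k^{2(m-1)}\,\Psi(\rho(z_0))<1.
\end{equation}
Then there is $C$ such that $\cE_\eps\ge C^{-1}\eps^{1/(m+1)}$ for all small $\eps$.
\end{theorem}

\begin{theorem}\label{upper}
For every uniform crossing of $k$ streams there is $C$ such that $\cE_\eps\le C\eps^{1/(1+\lceil\log_2k\rceil)}$ for all small $\eps$.
\end{theorem}

For a uniform crossing, \eqref{depth} reads $\beta_k^{m-1}<k$. We therefore obtain the following.

\begin{corollary}\label{law}
For a uniform crossing with non-resonant velocities there is $C$ such that, for all small $\eps$,
$$
C^{-1}\eps^{1/(1+\lceil\log k/\log\beta_k\rceil)}\le\cE_\eps\le C\eps^{1/(1+\lceil\log_2k\rceil)}.
$$
In particular $\cE_\eps$ has exact order $\eps^{1/2}$ if $k=2$, and exact order $\eps^{1/3}$ if $k\in\{3,4\}$ and no three velocities are collinear.
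\end{corollary}

\begin{remark}
Some condition on the velocities is necessary. If they all lie on one line, parallel lanes give $\cE_\eps\le C\eps^{1/2}$ for every $k$. Throughout the paper, the constants in front of the powers of $\eps$ may depend on $k$ and on the crossing.
\end{remark}

\section{A cubic inequality for interpenetrating streams}\label{s3}

In this section $Q=\,]0,1[^3$, $D$ is the space-time gradient, and $\wto$ denotes weak-star convergence in $L^\infty$.

\begin{theorem}\label{cubic}
Let $v_1,\dots,v_k$ be non-resonant, $v_a^n\to v_a$ and $V_a^n=(1,v_a^n)$. Let $u^n\in W^{1,1}(Q;\R^k)$ take values in $[0,C_0]^k$, with $u^n\wto\bar u$ and
$$
\Big\|\sum_au_a^n-1\Big\|_{L^1(Q)}+\sum_a\|V_a^n\cdot Du_a^n\|_{L^1(Q)}\longrightarrow0.
$$
Then $\limsup_n\int_Q\Psi(u^n)\le\beta_k^2\int_Q\Psi(\bar u)$.
\end{theorem}

\begin{proof}
We start from a subsequence realizing the upper limit, and take further subsequences freely. Put $w_a^n=u_a^n-\bar u_a$, and let $(w_a^n)^2\wto\sigma_a^2$ and $(w_a^n)^3\wto\tau_a$, with $\sigma_a\ge0$. In Steps 1--4 we prove that
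\begin{equation}\label{skew}
\sum_a\tau_a\le\kappa\sum_a\sigma_a^3\quad\text{a.e.},\qquad
\kappa=\begin{cases}0,&k\le3,\\ \sqrt{2/3},&k=4,\\ \sqrt2,&k\ge5.\end{cases}
\end{equation}
This is a local statement, so we work near a fixed $z_*\in Q$. For sequences bounded in $L^\infty$, we write $f^n\approx g^n$ if $f^n-g^n\to0$ in $L^1$ on a neighbourhood of $z_*$.

\smallskip
\emph{Step 1: plane waves.} In the limit $\sum_a\bar u_a=1$ and $(1,v_a)\cdot D\bar u_a=0$. Hence $\sum_aw_a^n\to0$ in $L^1(Q)$. Moreover, by the hypothesis and the continuity of translations in $L^1$,
\begin{equation}\label{inv}
\sup_{|s|\le h}\|w_a^n(\cdot+sV_a^n)-w_a^n\|_{L^1(Q')}\to0
\end{equation}
for every $Q'\Subset Q$ and small $h$. Let $A_a$ denote the average over the translations by $sV_a^n$, $|s|\le h$. These operators commute, and \eqref{inv} allows us to replace $w_c^n$ by $A_cw_c^n$.

If $a,b,c$ are distinct, $A_aA_bA_c$ is the convolution with the normalized indicator of a parallelepiped. The parallelepiped has a non-degenerate limit, since no three velocities are collinear. As $w_c^n\wto0$, we get $A_aA_bw_c^n\approx A_aA_bA_cw_c^n\approx0$. Set $f_{ab}^n=A_aA_bw_a^n$. Applying $A_aA_b$ and $A_a$ to $\sum_cw_c^n$ gives, respectively,
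\begin{equation}\label{waves}
f_{ab}^n+f_{ba}^n\approx0,\qquad w_a^n\approx-\sum_{b\ne a}f_{ba}^n\approx\sum_{b\ne a}f_{ab}^n.
\end{equation}
Near $z_*$, the sequence $f_{ab}^n$ inherits the invariance \eqref{inv} along $V_a^n$. By the first relation in \eqref{waves}, it has the same invariance along $V_b^n$. Let $\omega_{ab}^n=V_a^n\times V_b^n$, and average $f_{ab}^n$ over the sections orthogonal to $\omega_{ab}^n$ of a small parallelepiped centred at $z_*$ with edges along $V_a^n,V_b^n,\omega_{ab}^n$. We obtain
$$
f_{ab}^n(z)\approx g_{ab}^n(\omega_{ab}^n\cdot z),
$$
where the real functions $g_{ab}^n$, extended by zero, are uniformly bounded, are supported in a fixed compact interval, and satisfy $g_{ab}^n\wto0$.

\smallskip
\emph{Step 2: cancellation.} Insert \eqref{waves} in $\sum_a(w_a^n)^3$ and expand. The terms $(f_{ab}^n)^3$ and $(f_{ba}^n)^3$ cancel in the limit. For $b\ne c$ we have $(f_{ab}^n)^2f_{ac}^n\wto0$, because the factors depend on two independent linear coordinates and the second tends weakly to zero. Therefore $\sum_a\tau_a=\sum_aR_a$, where $R_a$ is the weak limit of
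\begin{equation}\label{triple}
\sum_{\substack{b,c,e\ne a\\ b,c,e\ \text{distinct}}}g_{ab}^n(\omega_{ab}^n\cdot z)\,g_{ac}^n(\omega_{ac}^n\cdot z)\,g_{ae}^n(\omega_{ae}^n\cdot z).
\end{equation}
For $k\le3$ this sum is empty, and \eqref{skew} follows. For $k\ge4$ we show that $|R_a|\le\kappa\sigma_a^3$. We fix $a$ and drop it from the notation. The vectors $\omega_b^n$ all lie in the plane orthogonal to $V_a^n$. Their limits $\omega_b$ are pairwise independent and satisfy
\begin{equation}\label{relation}
[ce]\,\omega_b+[eb]\,\omega_c+[bc]\,\omega_e=0.
\end{equation}

\smallskip
\emph{Step 3: reduction to resonances.} For each $b$ there are at most countably many real sequences $(\lambda_j^n)_n$, occurring in opposite pairs, with $|\lambda_j^n|\to\infty$ and $|\lambda_j^n-\lambda_{j'}^n|\to\infty$ for $j\ne j'$, such that
$$
g_b^n(y)e^{-i\lambda_j^ny}\wto\gamma_j(y),\qquad g_b^n(y)=\sum_{j\le2J}\gamma_j(y)e^{i\lambda_j^ny}+r_J^n(y),
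$$
and $\lim_J\limsup_n\|\widehat{r_J^n}\|_\infty=0$.

They are chosen greedily. If $\limsup_n\|\widehat{r_J^n}\|_\infty=\delta_J>0$, pass to a subsequence realizing this limit, let $\lambda^n$ maximize $|\widehat{r_J^n}|$, and add $\pm\lambda^n$ to the list. Since $r_J^n\wto0$ and $r_J^ne^{-i\lambda_j^ny}\wto0$ for $j\le2J$, the new sequences diverge from zero and from the earlier ones. The new profiles satisfy $|\int\gamma|=\delta_J$. The terms of the decomposition are asymptotically orthogonal, so $\sum_j\|\gamma_j\|_2^2<\infty$ and $\delta_J\to0$. For the same reason, the finite sums and the remainders are asymptotically bounded in $L^2$, uniformly in $J$. A diagonal extraction completes the construction.

For a test function $\phi$, distinct $b,c,e$, and bounded compactly supported $F_1,F_2,F_3$, we have for large $n$
\begin{equation}\label{trilinear}
\Big|\int\phi(z)F_1(\omega_b^n\cdot z)F_2(\omega_c^n\cdot z)F_3(\omega_e^n\cdot z)\,dz\Big|\le C_\phi\|\widehat{F_1}\|_\infty\|F_2\|_2\|F_3\|_2.
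\end{equation}
Indeed, use Fourier inversion and integrate $|\hat\phi(-\lambda_1\omega_b^n-\lambda_2\omega_c^n-\lambda_3\omega_e^n)|$ in $\lambda_1$. The result is at most $C(1+|\alpha_2\lambda_2+\alpha_3\lambda_3|)^{-2}$, where $\alpha_2,\alpha_3$ are the components of $\omega_c^n,\omega_e^n$ orthogonal to $\omega_b^n$ in their common plane. These components stay away from zero, and Schur's test gives \eqref{trilinear}.

By \eqref{trilinear}, replacing each $g_b^n$ in \eqref{triple} by its finite sum changes the limit in distributions by an amount that vanishes as $J\to\infty$. So we may fix $J$.

Call each sequence $\xi=(\lambda_j^n\omega_b^n)_n$, $j\le2J$, a \emph{frequency on the line $b$}, with amplitude $\gamma_\xi(z)=\gamma_j(\omega_b\cdot z)$. Distinct frequencies diverge from each other. As in Step 2, the other lines do not contribute to the weak limit of $w^ne^{-i\xi^n\cdot z}$, which is thus $\gamma_\xi$. Taking the weak limit of $|w^n-\sum_\xi\gamma_\xi e^{i\xi^n\cdot z}|^2$ gives
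\begin{equation}\label{bessel}
\sum_\xi|\gamma_\xi(z)|^2\le\sigma(z)^2\quad\text{a.e.}
\end{equation}
We may assume that each sum of three frequencies either converges or tends to infinity. Call an ordered triple of frequencies on three distinct lines \emph{resonant} if its sum converges. By the Riemann--Lebesgue lemma, the weak limit of the truncated sum \eqref{triple} has modulus at most
$$
\Sigma(z)=\sum_{(\xi_0,\xi_1,\xi_2)\ \text{resonant}}|\gamma_{\xi_0}\gamma_{\xi_1}\gamma_{\xi_2}|(z).
$$
It remains to show that $\Sigma\le\kappa\sigma^3$.

\smallskip
\emph{Step 4: counting resonances.} We use two facts.
\begin{itemize}
\item[(i)] A resonant triple is determined by one of its members and the lines of the other two. Indeed, these data determine the other two frequencies up to bounded sequences.
\item[(ii)] If $\lambda^n\omega_b^n$ and $\tilde\lambda^n\omega_c^n$ form a resonant triple with a frequency on the line $e$, then $\lambda^n/\tilde\lambda^n\to-[ce]/[be]$. This follows from \eqref{relation}.
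\end{itemize}

If $k=4$, there are three lines. Let $s_1,s_2,s_3$ be the $\ell^2$ norms of the amplitudes on them. Opposite frequencies have conjugate amplitudes, so every amplitude on the first line has modulus at most $s_1/\sqrt2$. By (i), the Cauchy--Schwarz inequality and \eqref{bessel},
$$
\Sigma\le\frac6{\sqrt2}\,s_1s_2s_3\le\sqrt{2/3}\,\sigma^3.
$$

If $k\ge5$, the Cauchy--Schwarz inequality in $\xi_0$ gives
\begin{equation}\label{quint}
\Sigma^2\le\sigma^2\sum|\gamma_{\xi_1}\gamma_{\xi_2}\gamma_{\xi_3}\gamma_{\xi_4}|,
\end{equation}
where the sum is over the quintuples $(\xi_0,\dots,\xi_4)$ such that $(\xi_0,\xi_1,\xi_2)$ and $(\xi_0,\xi_3,\xi_4)$ are resonant. Let $c,b,e,b',e'$ be the lines of $\xi_0,\dots,\xi_4$, in this order. Call the quintuple \emph{good} if $b\ne b'$ and $e\ne e'$. A quintuple which is not good becomes good when $\xi_3$ and $\xi_4$ are exchanged. So the sum in \eqref{quint} is at most twice the sum over good quintuples.

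A good quintuple is determined by $(\xi_1,\xi_3)$. Indeed, by (ii) the ratio of the scalar coefficient of $\xi_3$ to that of $\xi_1$ tends to the quotient \eqref{ratio}. By Definition \ref{nonres} this determines $(c,e,e')$, and then (i) applies. By symmetry, a good quintuple is also determined by $(\xi_2,\xi_4)$. Since
$$
2|\gamma_{\xi_1}\gamma_{\xi_2}\gamma_{\xi_3}\gamma_{\xi_4}|\le|\gamma_{\xi_1}\gamma_{\xi_3}|^2+|\gamma_{\xi_2}\gamma_{\xi_4}|^2,
$$
the sum over good quintuples is at most $\sigma^4$. Thus $\Sigma\le\sqrt2\,\sigma^3$, and \eqref{skew} is proved.

\smallskip
\emph{Step 5: positivity.} The weak limit of $(u_a^n)^3$ is $M_a=\bar u_a^3+3\bar u_a\sigma_a^2+\tau_a$. Since $u_a^n\ge0$, the Cauchy--Schwarz inequality gives $(\bar u_a^2+\sigma_a^2)^2\le\bar u_aM_a$. Where $\bar u_a=0$, all these quantities vanish. Elsewhere, with $s=\sigma_a/\bar u_a$,
\begin{align*}
M_a-4(\tau_a-\kappa\sigma_a^3)&=-3M_a+4\bar u_a^3(1+3s^2+\kappa s^3)\\
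&\le\bar u_a^3(1+6s^2+4\kappa s^3-3s^4).
\end{align*}
On $s\ge0$ the last polynomial is largest at the positive root of $s_0^2=1+\kappa s_0$, where its value is $(1+s_0^2)^2$. For the three values of $\kappa$ we have $1+s_0^2=\beta_k$. Summing over $a$ and using \eqref{skew}, we get $\sum_aM_a\le\beta_k^2\Psi(\bar u)$ almost everywhere.
\end{proof}

\begin{corollary}\label{step}
Let $v_1,\dots,v_k$ be non-resonant and $C_0,\delta>0$. There is $\eta>0$ with the following property. Suppose that $|v_a'-v_a|\le\eta$ for all $a$, and that $u,u':Q\to[0,C_0]^k$ are measurable, with $u\in W^{1,1}$ and
$$
\Big\|\sum_au_a-1\Big\|_{L^1}+\sum_a\|(1,v_a')\cdot Du_a\|_{L^1}\le\eta,\qquad\Big|\int_Q\phi\,(u-u')\Big|\le\eta
$$
for all $1$-Lipschitz $\phi$ vanishing on $\partial Q$. Then $\int_Q\Psi(u)\le\beta_k^2\int_Q\Psi(u')+\delta$.
\end{corollary}

\begin{proof}
Take a sequence of counterexamples with $\eta\to0$. Along a subsequence, $u$ and $u'$ have the same weak limit $\bar u$. By convexity $\int\Psi(\bar u)\le\liminf\int\Psi(u')$, which contradicts Theorem \ref{cubic}.
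\end{proof}

\begin{remark}\label{gap}
The value $\beta_k=2$ would give matching exponents for all $k$, but Theorem \ref{cubic} fails with this value already for $k=4$. Choose non-zero $\alpha_a$ with $\sum_a\alpha_a(1,v_a)=0$, and put $y_{ab}=\alpha_a\alpha_b((1,v_a)\times(1,v_b))\cdot z$, so that $\sum_by_{ab}=0$. Let $g(y)=1-4\operatorname{dist}(y,\Z)$. Take signs $s_{ab}=-s_{ba}$ with $s_{12}=s_{13}=s_{14}=s_{23}=s_{34}=s_{42}=1$. The functions
$$
u_a^n=\tfrac14\Big(1+\sum_{b\ne a}s_{ab}\,g(ny_{ab})\Big)
$$
are non-negative, sum to one, are constant along $(1,v_a)$, and converge weakly to $1/4$. The means of $g^2$ and of $g(x)g(y)g(x+y)$ are $1/3$ and $2/15$. Hence $\Psi(u^n)\wto\frac{24}5\Psi(\bar u)$.
\end{remark}

\section{From discs to densities: the lower bound}\label{s4}

We use a classical theorem on disc packings \cite{FT}. If the points of a planar set have mutual distances at least $1$, then each Voronoi cell has area at least $\sqrt3/2=1/\rho_*$. Equality holds only for the regular hexagon circumscribed about the disc of radius $1/2$.

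\begin{lemma}\label{voronoi}
Let such a set contain the origin, and let $K$ be the intersection of the Voronoi cell of the origin with the disc $B_2$. Then $|K|\ge1/\rho_*$. There is $\delta_0>0$ such that, if $|K|\le1/\rho_*+\delta_0$, the whole cell lies in $B_{0.7}$ and no point of the set has norm in $[1.1,1.5]$.
\end{lemma}

\begin{proof}
The cell is convex and contains $B_{1/2}$. If it reaches $\partial B_2$, then $K$ contains a triangle of area $1>\sqrt3/2$. Otherwise the quoted theorem applies. In the equality case the cell has circumradius $1/\sqrt3$, six points have norm $1$, and all other non-zero points have norm at least $\sqrt3$. The second assertion follows by compactness, because $K$ depends continuously on the boundedly many points in $\overline{B_4}$.
\end{proof}

From now on we assume the hypotheses of Theorem \ref{lower}. Let $Z\Subset Z'\Subset Z''\Subset U$ be neighbourhoods of $z_0$, each the product of an interval and a disc, such that $|v_a-v_b|\ge d_0>0$ on $Z''$ for $a\ne b$. Fix a smooth probability density $\varphi$ supported in $B_1$, and put $\varphi_r=r^{-2}\varphi(\cdot/r)$. Given an $\eps$-crowd, set
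$$
u_a^r(t,\cdot)=\rho_*^{-1}\varphi_r*\mu_a(t),\qquad E=\cE+\eps.
$$
Since the discs do not overlap, $0\le u_a^r\le C_0$ for $r\ge\eps$, where $C_0$ depends only on $\varphi$.

\begin{lemma}\label{estimates}
There is $C$, independent of $\eps$ and of the crowd, such that for $\eps\le r\le L$ and $L$ small,
\begin{align}
\Big\|\sum_au_a^r-1\Big\|_{L^1(Z)}&\le C(E+\eps/r),\label{e1}\\
\|\Psi(u^r)-1\|_{L^1(Z)}&\le C(Er/\eps+\eps/r),\label{e2}\\
\|u_a^r-\varphi_r*\rho_a\|_{L^1(Z)}&\le CE/r.\label{e3}
\end{align}
Moreover, for disjoint cubes $Q_l\subset Z$ of side $L$ and centres $z_l$,
\begin{equation}\label{e4}
\sum_l\|(1,v_a(z_l))\cdot Du_a^r\|_{L^1(Q_l)}\le C(E+L)/r.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{e3} follows from the definition of $\cW_\Omega$ by duality. For \eqref{e4}, write
$$
(1,v)\cdot Du_a^r=\rho_*^{-1}\eps^2\sum_{a(i)=a}(v-y_i')\cdot\nabla\varphi_r(x-y_i).
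$$
The agents that contribute on $Q_l$ satisfy $|v_a(z_l)-y_i'|\le|v_a(t,y_i)-y_i'|+CL$. There are at most $C\eps^{-2}$ agents in $\Omega$ at any time, and \eqref{e4} follows.

\smallskip
\emph{Most agents have a nearly hexagonal cell.} Let $K_i(t)$ be the Voronoi cell of $y_i(t)$ intersected with the disc of radius $2\eps$ about it. Put $\alpha_i(t)=|K_i(t)|-\eps^2/\rho_*\ge0$, and call $i$ \emph{regular} at time $t$ if $\alpha_i(t)\le\delta_0\eps^2$. Take a Lipschitz function $0\le\zeta\le1$, compactly supported in $\Omega$ and equal to $1$ on the spatial section of $Z''$. The cells do not overlap and have diameter at most $4\eps$, so
$$
\sum_i\alpha_i\zeta(y_i)+\int_{\R^2\setminus\bigcup_iK_i}\zeta\,dx\le\int\zeta\,dx-\rho_*^{-1}\sum_a\int\zeta\,d\mu_a(t)+C\eps.
$$
Since $\sum_a\rho_a=1$, the time integral of the right-hand side is at most $CE$. In particular, the number of irregular agents in $Z''$ has time integral at most $CE/\eps^2$.

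Let $\chi_a(t,\cdot)$ be the indicator of the union of the cells of the regular agents of stream $a$. We obtain
\begin{equation}\label{chi}
\Big\|1-\sum_a\chi_a\Big\|_{L^1(Z')}\le CE,\qquad\|u_a^r-\varphi_r*\chi_a\|_{L^1(Z)}\le C(E+\eps/r).
\end{equation}
For the second bound, note that $\rho_*^{-1}\eps^2\varphi_r(\cdot-y_i)$ and $\varphi_r*\mathbf 1_{K_i}$ differ in $L^1$ by at most $\alpha_i+C\eps^3/r$. Estimate \eqref{e1} follows from \eqref{chi}.

\smallskip
\emph{Different streams are rarely in contact.} Call $(i,j)$ a \emph{contact} at time $t$ if $a(i)\ne a(j)$, $(t,y_i(t))\in Z'$ and $|y_i(t)-y_j(t)|<1.1\eps$. When $(t,y_i(t))\in Z''$, let $b_i(t)$ be $|y_i'-v_{a(i)}(t,y_i)|$ plus the indicator that $i$ is irregular. Otherwise let $b_i(t)=0$. Then $\sum_i\int b_i\le CE/\eps^2$. We claim that every contact satisfies
\begin{equation}\label{contact}
\int_t^{t+3\eps/d_0}(b_i+b_j)\,ds\ge\eps/C.
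\end{equation}
Suppose that the integral is less than $\eps/40$. Then during this time both agents stay within $C\eps$ of their starting points, and hence in $Z''$. Their relative position stays within $\eps/40+C\eps^2\le\eps/20$ of a uniform motion with speed between $d_0$ and $C$. The norm of that uniform motion starts below $1.1\eps$ and ends above $1.9\eps$, so it spends a time at least $\eps/C$ in $[1.2\eps,1.4\eps]$. During this time $i$ is irregular, by Lemma \ref{voronoi}. This proves \eqref{contact}.

An agent belongs to a bounded number of contacts at each time. Summing \eqref{contact} over the contacts and integrating in $t$, we find that the number of contacts has time integral at most $CE/\eps^2$.

By Lemma \ref{voronoi}, each side of a regular cell is shared with an agent at distance less than $1.1\eps$. That side contributes to the perimeter of $\{\chi_a(t,\cdot)=1\}$ only if the other agent is irregular or belongs to another stream. So this perimeter, taken in a neighbourhood of $\overline Z$ and integrated in time, is at most $CE/\eps$. Consequently $\|\chi_a-\varphi_r*\chi_a\|_{L^1(Z)}\le CEr/\eps$. Since $\Psi(\chi)=\sum_a\chi_a$, this and \eqref{chi} give \eqref{e2}.
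\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $\delta>0$ with $\beta_k^{2(m-1)}(\Psi(\rho(z_0))+m\delta)<1$. Let $\eta$ be given by Corollary \ref{step} for the velocities $v_a(z_0)$. Take $Z$ so small that $|v_a-v_a(z_0)|\le\eta$ and $\Psi(\rho)\le\Psi(\rho(z_0))+\delta$ on $Z$.

Put $\theta=\eps^{1/(m+1)}$. If the theorem fails, there is a sequence of $\eps$-crowds with $\eps\to0$ and $E=o(\theta)$. Choose $\gamma\to0$ so slowly that $\gamma/\theta\to\infty$ and $E=o(\gamma^m\theta)$. For $j=1,\dots,m$, set
$$
r_j=\eps(\gamma/\theta)^j,\qquad\psi_j=\frac1{|Z|}\int_Z\Psi(u^{r_j}).
$$
By \eqref{e2}, $\psi_1\to1$. Since $r_m=\gamma^m\theta$, estimate \eqref{e3} gives $\psi_m\le\Psi(\rho(z_0))+\delta+o(1)$.

Fix $j<m$. Fill $Z$, up to a set of vanishing measure, with disjoint cubes of side $L=\gamma^{-1/2}r_{j+1}$. Rescale each cube to $Q$, and let $u,u'$ be the rescalings of $u^{r_j},u^{r_{j+1}}$. Let $v_a'$ be the value of $v_a$ at the centre of the cube. Both $u$ and $u'$ are mollifications of the same measures, at scales at most $\gamma^{1/2}$. So the second inequality assumed in Corollary \ref{step} eventually holds on every cube. By \eqref{e1} and \eqref{e4}, the average over the cubes of the left-hand side of the first inequality is at most
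$$
C\Big(E+\frac\eps{r_j}+\frac{L(E+L)}{r_j}\Big)\le C\Big(E+\frac\theta\gamma+\frac{\gamma^{1/2}E}\theta+\gamma^m\Big)\longrightarrow0.
$$
Thus Corollary \ref{step} applies to all but a vanishing fraction of the cubes, and $\psi_j\le\beta_k^2\psi_{j+1}+\delta+o(1)$. Combining these $m-1$ inequalities and passing to the limit gives $1\le\beta_k^{2(m-1)}(\Psi(\rho(z_0))+m\delta)$, a contradiction.
\end{proof}

\section{Lanes within lanes: the upper bound}\label{s5}

We pair the streams and let each pair divide the plane into wide lanes. Wherever one stream from each pair is left, we pair the survivors and repeat with thinner lanes. A stream must be rearranged whenever it crosses the border of a lane belonging to another pair. We make room for this by opening a narrow gap along every such border.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $m=\lceil\log_2k\rceil$ and
$$
M=\lfloor\eps^{-1/(m+1)}\rfloor,\qquad\ell=M\eps,\qquad\ell_j=kM^{m-j}\ell\quad(1\le j\le m),
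$$
so that $\ell_1\le k/M$. We construct a crowd with $\cE\le C/M$.

A \emph{tile} is a square of side $\ell$. A \emph{platoon} is a group of $(1-O(1/M))\rho_*M^2$ discs of one stream, hexagonally packed in a tile, with centres at distance at least $\eps$ from its boundary. All platoons have the same number of discs.

\smallskip
\emph{Step 1: lines, lattices and teams.} For $a\ne b$, let $\nu_{ab}=\nu_{ba}$ be the unit normal to $v_a-v_b$ in a fixed half-open half-circle. Put
$$
\lambda_{ab}(t,x)=\nu_{ab}\cdot(x-tv_a)=\nu_{ab}\cdot(x-tv_b).
$$
Let $\cL$ be the set of these linear forms, without repetitions, and let $\nu_\lambda$ be the spatial gradient of $\lambda\in\cL$. For a unit vector $\nu$ and $w\in\{1,\dots,k\}$, set
$$
\Lambda(\nu,w)=\ell\,\Z\,\nu^\perp+\frac{k\ell}w\Big(\Z+\frac12\Big)\nu.
$$
Between any two such lattices with the same $w$, fix a bijection moving points by at most $C\ell$. It exists by Hall's marriage theorem, applied to the two associated tilings by rectangles of equal area.

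For $0\le j\le m$, divide $\{1,\dots,k\}$ into consecutive blocks of length $2^j$, the last possibly shorter. These are the \emph{teams} of level $j$. A \emph{history} $h_1,\dots,h_j\in\Z^{\cL}$ selects a \emph{winner} in each team of level $j$, as follows. A team of level $0$ has one member, who wins. A team that is unchanged from level $j-1$ keeps its winner. Otherwise the team is the union of two teams of level $j-1$, with winners $a<b$ and respective sizes $w',w''$. Then $a$ wins if the residue of $h_j^{\lambda_{ab}}$ modulo $w'+w''$ is less than $w'$, and $b$ wins otherwise.

\smallskip
\emph{Step 2: the position of a platoon.} Fix a unit vector $\nu_0$. For each stream $a$, take one platoon for every $q_0\in\Lambda(\nu_0,1)$ in a large fixed disc. Give each platoon a vector $\delta$ with $|\delta|<\ell/2$, to be chosen later. At time $t$ we define successively $q_1,h_1,\dots,q_m,h_m$, so that $a$ wins its team at every level.

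If the team of $a$ is unchanged at level $j$, let $q_j=q_{j-1}$. Otherwise let $w'$ and $w$ be its sizes at levels $j-1$ and $j$, and let $b$ be the winner of the team with which it merges. Send $q_{j-1}$ to $\Lambda(\nu_{ab},w')$ by the fixed bijection. Then contract each strip
$$
\{q:iw\ell_j\le\nu_{ab}\cdot q<(i+1)w\ell_j\},\qquad i\in\Z,
$$
affinely in the direction $\nu_{ab}$ onto its first substrip of width $w'\ell_j$ if $a<b$, or onto its last such substrip if $a>b$. The result is a point $q_j\in\Lambda(\nu_{ab},w)$, because $\ell_j$ is a multiple of $k\ell$. In both cases, set
$$
X_j=q_j+tv_a+\delta,\qquad h_j^\lambda=\lfloor\lambda(t,X_j)/\ell_j\rfloor.
$$
When two teams merge, $\lambda_{ab}(t,X_j)=\nu_{ab}\cdot(q_j+\delta)$, and $q_j$ is at distance at least $\ell/2$ from the border of its substrip. So $a$ is indeed the winner. Moreover $|q_j-q_{j-1}|\le C\ell_j$, and for given $a,h_1,\dots,h_{j-1}$ the map $q_0\mapsto q_j$ is injective.

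The tile of the platoon has its centre at
$$
P=q_m+tv_a+\Gamma\sum_{j=1}^{m-1}\ell_{j+1}\sum_{\lambda\in\cL}h_j^\lambda\nu_\lambda,
$$
where $\Gamma$ is a large constant. Two of its sides are parallel to $\nu_{ab}$, where $b$ is the opponent of $a$ at level $m$. Since $|h_j^\lambda|\le C/\ell_j$, we have
\begin{equation}\label{anchor}
|P-q_0-tv_a|\le C\Gamma/M.
\end{equation}

\smallskip
\emph{Step 3: the tiles do not overlap.} Consider two platoons at the same time, and mark the quantities of the second with a prime. Suppose first that $h_j=h_j'$ for all $j<m$. Then both belong to one of the two streams $a,b$ which meet at level $m$, and the sums in $P$ and $P'$ agree. If they belong to the same stream, $q_m$ and $q_m'$ are distinct points of the square lattice $\Lambda(\nu_{ab},k)$. Otherwise they lie in different rows of this lattice, and their relative velocity is parallel to the rows. In both cases the tiles have disjoint interiors.

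Suppose next that the histories first differ at a level $j<m$. Put
$$
\Delta=X_j-X_j',\qquad\sigma=\sum_\lambda(h_j^\lambda-h_j'^\lambda)\nu_\lambda.
$$
Each non-zero term of $\sigma$ has positive scalar product with $\Delta$. So $\sigma\cdot\Delta\ge0$, and $\sigma$ is a combination, with positive integer coefficients, of a non-empty set of vectors $\pm\nu_\lambda$ contained in an open half-plane. There are finitely many such sets, and their convex hulls avoid the origin. Hence $|\sigma|\ge\sigma_0$, where $\sigma_0\in\,]0,1]$ depends only on the velocities.

For $i>j$ we have $|X_i-X_j|\le C\ell_{j+1}$, and therefore
$$
|h_i^\lambda-h_i'^\lambda|\le1+(|\Delta|+C\ell_{j+1})/\ell_i.
$$
It follows that
\begin{equation}\label{sep}
|P-P'-\Delta-\Gamma\ell_{j+1}\sigma|\le C\ell_{j+1}+\frac{C\Gamma}M(|\Delta|+\ell_{j+1}),
\end{equation}
with $C$ independent of $\Gamma$. On the other hand,
$$
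|\Delta+\Gamma\ell_{j+1}\sigma|\ge\tfrac12(|\Delta|+\Gamma\sigma_0\ell_{j+1}).
$$
We now fix $\Gamma$ large. For large $M$ we get $|P-P'|\ge2\ell$, so the tiles are disjoint.

\smallskip
\emph{Step 4: the jumps.} A tile moves with velocity $v_a$, except when one of $h_1,\dots,h_{m-1}$ changes. If $j$ is the first level at which a change occurs, then $q_j$ stays fixed and some $\lambda(t,X_j)$ crosses $\ell_j\Z$. The time of this crossing has the form $(\alpha-\nu_\lambda\cdot\delta)/s_\lambda$. Here $s_\lambda=\lambda(1,v_a)\ne0$, and $\alpha$ ranges over a countable set independent of $\delta$. Distinct forms $\lambda$ give distinct vectors $\nu_\lambda/s_\lambda$. Thus, for almost every choice of the vectors $\delta$, only one platoon jumps at a time, and only one component of $h_j$ changes.

Apply \eqref{sep} to the positions just before and just after the jump, with $\Delta=0$ and $|\sigma|=1$. The jump has length between $2\ell$ and $C\ell_{j+1}$. So the old tile, the new tile and all the other tiles have disjoint interiors.

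Let $N_j$ be the number of times at which one of $h_1,\dots,h_j$ changes for a given platoon, with $N_0=0$. While $h_1,\dots,h_{j-1}$ are constant, $X_j$ moves uniformly. Hence $N_j\le C(N_{j-1}+1/\ell_j)$, and by induction $N_j\le C/\ell_j$. The total length of the jumps of the platoon is at most $C\sum_{j<m}N_j\ell_{j+1}\le C/M$.

\smallskip
\emph{Step 5: continuous motion.} At each jump, stop all the other platoons and transfer the discs one at a time. Empty the old tile in decreasing order of the coordinate along one of its sides, moving each centre in that direction as far as the boundary. Its distance from the remaining discs of the tile does not decrease. Fill the new tile by the reverse procedure. Between the two tiles, follow a straight segment, replacing each chord through a tile by the shorter arc of its boundary. This at most doubles the length. No collision occurs, since all resting centres are at distance at least $\eps$ from the boundaries of their tiles. Each disc travels at most a constant times the length of the jump.

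There are finitely many jumps, so we can give these pauses a total duration at most $\eps$, delaying the rest of the motion accordingly. This defines an $\eps$-crowd with at most $C\eps^{-2}$ agents, each with detour at most $C/M$. The points $q_0$ of a stream have density $1/(k\ell^2)$, and each platoon has mass $(1-O(1/M))\rho_*\ell^2$. By \eqref{anchor}, $\cW_\Omega(\mu_a(t),\rho_*/k)\le C/M$. Hence $\cE\le C/M$.
\end{proof}

\begin{remark}\label{speed}
The transfers in Step 5 are very fast. The error \eqref{error} charges their length and not their speed, so Theorem \ref{upper} gives no upper bound on a quadratic cost. Theorem \ref{lower} does give a lower bound for such a cost, as we now show.
\end{remark}

\section{Optimal visiting for a crowd of discs}\label{s6}

We use the relaxed visiting problem of \cite{BFM}, with dynamics $y'=\alpha$, running cost $|\alpha|^2/2$, no discount, and switching cost equal to the distance from the discarded targets. Let $\cT_1,\dots,\cT_N\subset\R^2$ be the targets. An agent starting at $x$ with label $p$ still has to deal with the targets in $S=\{j:p^j=0\}$. It chooses an absolutely continuous path $y$ with $y(0)=x$, and times $\tau_j\in[0,T]$ for $j\in S$. It leaves at time $\bar\tau=\max_j\tau_j$ and pays
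$$
J=\frac12\int_0^{\bar\tau}|y'|^2\,dt+\sum_{j\in S}d(y(\tau_j),\cT_j).
$$
Let $V_p(x)$ be the least cost of an agent who is alone. In the game with $n$ agents, those still present must keep a distance at least $\eps=n^{-1/2}$ from each other.

\begin{theorem}\label{game}
There is an absolute constant $C_1$ with the following property. For every $N\ge2$ there are $N$ disjoint segments $\cT_j$, a horizon $T$, and compactly supported initial densities $(m_{0,p})_p$ of total mass one, with $\sum_pm_{0,p}\le\rho_*/2$, such that:
\begin{itemize}
\item[(i)] If every agent of the continuum follows its single-player optimal strategy, the total density never exceeds $\rho_*$. Thus congestion costs nothing in the mean-field model.
\item[(ii)] Let $n$ agents start from states $(x_i,p_i)$ with $x_i\in\operatorname{supp}m_{0,p_i}$. Suppose that, for each $p$, the $\cW_{\R^2}$-distance between $\frac1n\sum_{p_i=p}\delta_{x_i}$ and $m_{0,p}$ is $o(n^{-1/4})$. Then, for large $n$, all collision-free strategies satisfy
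$$
\frac1n\sum_{i=1}^n\big(J_i-V_{p_i}(x_i)\big)\ge C^{-1}n^{-C_1/N},
$$
where $C$ depends on the game but not on $n$. In particular, this holds for every Nash equilibrium and for the social optimum.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Labels and velocities.} Let $\nu_1,\dots,\nu_N$ be distinct unit vectors in the open first quadrant, and put $v(S)=\sum_{j\in S}\nu_j$. We first find non-empty sets $S_1,\dots,S_k$, with $k\ge2$ and $\log k$ at least a fixed multiple of $N$, for which the velocities $v_a=v(S_a)$ are non-resonant.

For $N$ below an absolute constant, take $S_1=\{1\}$ and $S_2=\{2\}$. For larger $N$, we use the random construction of cover-free families (see \cite{EFF}). Choose $k$ subsets of $\{1,\dots,N\}$ independently and uniformly. The probability that a given one has fewer than two elements outside the union of eight given others is at most $(N+1)(1-2^{-9})^{N-1}$. There are at most $k^9$ such events. So we may take $k$ exponential in $N$ and still avoid all of them.

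Among any nine of these sets, each then has two elements of its own. Hence the map from the angles of $\nu_1,\dots,\nu_N$ to the nine corresponding velocities has an image with non-empty interior. Each polynomial of Lemma \ref{generic} therefore becomes a non-zero analytic function of the angles. Almost every choice of the $\nu_j$ gives non-resonant velocities.

\smallskip
\emph{The mean-field flow.} Let $B$ be the disc of area $1/\rho_*$ centred at the origin. Give the label whose set of remaining targets is $S_a$ the initial density $\rho_*/k$ on $B-\frac T2v_a$, and give the other labels no mass. Take $T$ so large that these discs are disjoint. Choose $R$ so that all the discs $B+(t-\frac T2)v_a$, $0\le t\le T$, lie in $B_R$. Set
$$
\cT_j=\{H\nu_j+s\nu_j^\perp:|s|\le R\},
$$
with $H\ge R$ so large that these segments are disjoint. Then $d(x,\cT_j)\ge H-\nu_j\cdot x$ everywhere, with equality on $\overline{B_R}$.

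Consider an agent of group $a$. Put $S(t)=\{j\in S_a:\tau_j>t\}$ and $\underline\tau=\min_j\tau_j$. Completing the square gives
$$
J\ge\sum_{j\in S_a}(H-\nu_j\cdot x)+\frac12\int_0^{\bar\tau}\Big(|y'-v(S(t))|^2-|v(S(t))|^2\Big)dt,
$$
with equality when $y'=v_a$ and all $\tau_j=T$. Since $\nu_i\cdot\nu_j\ge0$, we have $|v(S)|^2\le|v_a|^2-1$ for every $S\subsetneq S_a$. Thus this strategy is the unique optimal one, and every strategy satisfies
\begin{equation}\label{excess}
J-V_p(x)\ge\frac12\int_0^{\underline\tau}|y'-v_a|^2\,dt+\frac12(T-\underline\tau).
\end{equation}
In the optimal flow, group $a$ has density $\rho_*/k$ on $B+(t-\frac T2)v_a$. This proves (i). On a small cylinder $U=I\times\Omega$ about $(T/2,0)$, with $I\subset\,]0,3T/4[$, the flow is a uniform crossing.

\smallskip
\emph{The finite crowd.} Let $X$ be the mean excess cost in (ii). We may assume $X\le1$. By \eqref{excess}, the fraction of agents with $\underline\tau<3T/4$ is at most $8X/T$. Delete them. The others form an $\eps$-crowd on $I$, and the Cauchy--Schwarz inequality gives
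$$
\frac1n\sum_i\int_0^{3T/4}|y_i'-v_{a(i)}|\,dt\le\sqrt{2TX}.
$$
This also bounds their mean distance from $x_i+tv_{a(i)}$ for $t\in I$. Hence $\cE\le C\sqrt X+o(\eps^{1/2})$. Theorem \ref{lower}, with $m=\lceil\log k/\log\beta_k\rceil$, now yields $X\ge C^{-1}n^{-1/(m+1)}$. Since $m$ is at least a fixed multiple of $N$, (ii) follows.
\end{proof}

\begin{remark}
The bound also holds if agents who have finished remain in place, as they do in the simulations of \cite{BFM}, since this only adds constraints. For $N=2$ one can use all three unfinished labels, whose velocities $\nu_1,\nu_2,\nu_1+\nu_2$ are not collinear. The same proof then gives a mean excess cost of at least $C^{-1}n^{-1/3}$.
\end{remark}

\begin{remark}
The framework of \cite{BFM} also lets the dynamics depend on the label, so that all $2^N-1$ velocities can be chosen independently. For a generic uniform crossing of this kind with $N\ge2$, Corollary \ref{law} gives
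$$
C^{-1}\eps^{1/(1+0.44N)}\le\cE_\eps\le C\eps^{1/(1+N)}.
$$
\end{remark}

\section{Conclusion}

At close packing, discs can follow a uniform crossing of any finite number of streams with an error that vanishes with their diameter. For generic velocities, however, the exponent of this error is of order $1/\log k$. In the visiting problem it can be of order $1/N$, so no single algebraic rate holds for all numbers of targets.

Two questions are not settled here. For $k\ge5$ we determine the exponent only up to a factor less than $9/4$, and Remark \ref{gap} shows that resonances are a real obstacle to closing this gap by the cubic inequality. We also do not know whether the exponent in Theorem \ref{upper} can be attained with bounded speeds for every $k$.

\begin{thebibliography}{99}

\bibitem{BFM} F. Bagagiolo, A. Festa, L. Marzufero, \emph{Hybrid control for optimal visiting problems for a single player and for a crowd}, arXiv:2012.08596.

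\bibitem{BM} F. Bagagiolo, L. Marzufero, \emph{A time-dependent switching mean-field game on networks motivated by optimal visiting problems}, arXiv:2201.00260.

\bibitem{BHRW} M. Burger, S. Hittmeir, H. Ranetbauer, M.-T. Wolfram, \emph{Lane formation by side-stepping}, arXiv:1507.08491.

\bibitem{CMS} P. Cardaliaguet, A. R. M\'esz\'aros, F. Santambrogio, \emph{First order mean field games with density constraints: pressure equals price}, SIAM J. Control Optim. 54 (2016).

\bibitem{CHA} J. Cividini, H. J. Hilhorst, C. Appert-Rolland, \emph{Crossing pedestrian traffic flows, diagonal stripe pattern, and chevron effect}, arXiv:1305.7158.

\bibitem{DFKMS} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, C. Scheffer, \emph{Coordinated motion planning: reconfiguring a swarm of labeled robots with bounded stretch}, arXiv:1801.01689.

\bibitem{EFF} P. Erd\H os, P. Frankl, Z. F\"uredi, \emph{Families of finite sets in which no set is covered by the union of $r$ others}, Israel J. Math. 51 (1985).

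\bibitem{FT} L. Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, Springer, 1953.

\bibitem{JMR} J.-L. Joly, G. M\'etivier, J. Rauch, \emph{Trilinear compensated compactness and nonlinear geometric optics}, Ann. of Math. 142 (1995).

\bibitem{KM} R. V. Kohn, S. M\"uller, \emph{Surface energy and microstructure in coherent phase transitions}, Comm. Pure Appl. Math. 47 (1994).

\bibitem{MRSV} B. Maury, A. Roudneff-Chupin, F. Santambrogio, J. Venel, \emph{Handling congestion in crowd motion modeling}, Netw. Heterog. Media 6 (2011).

\bibitem{Ru} W. Rudin, \emph{Trigonometric series with gaps}, J. Math. Mech. 9 (1960).

\bibitem{RT} A. R\"uland, A. Tribuzio, \emph{On the energy scaling behaviour of singular perturbation models with prescribed Dirichlet data involving higher order laminates}, ESAIM Control Optim. Calc. Var. 29 (2023).

\bibitem{Sa} C. Sarrazin, \emph{Lagrangian discretization of variational mean field games}, arXiv:2010.11519.

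\bibitem{Sh} A. I. Shnirelman, \emph{Generalized fluid flows, their approximation and applications}, Geom. Funct. Anal. 4 (1994).

\bibitem{Sv} V. \v Sver\'ak, \emph{Rank-one convexity does not imply quasiconvexity}, Proc. Roy. Soc. Edinburgh Sect. A 120 (1992).

\end{thebibliography}

\end{document}
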